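# High Relative Degree Control Barrier Functions for Convex Output Constraints, with a Dimension-Free Bound on Conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper constructs control barrier functions that keep a vector output inside any convex set with nonempty interior under input constraints, and bounds how much of the maximal safe set they give up. The output components must share a relative degree $r\ge2$, and the input must be able to assign the $r$th derivative anywhere in a fixed Euclidean ball. The barrier functions are explicit in terms of projections onto the set. One explicit, locally Lipschitz, admissible feedback makes all of them nonincreasing at once. For a chain of integrators with a ball of inputs, every recoverable state with interior position is certified once its $k$th derivative is multiplied by a fixed factor of at least $6^{-k}$. The constant $6$ is the same for every dimension, convex set, and relative degree. For $r\ge3$, replacing these factors by a uniform slowing of time would make deterministic projection-based membership tests exponentially more expensive on some instances. For $r=2$, we also give a controlled invariant set for arbitrary nonconvex obstacles in $\mathbb R^d$. It requires a factor $\sqrt d$ in control authority, which is sharp for that set.

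## I. Introduction

Control Barrier Functions (CBFs) turn a safety requirement into an affine condition on the control input [1]. When the input is bounded and the constraints have high relative degree, some safe states cannot be kept safe. The states that can be kept safe form the *viability kernel*. A designer wants barrier functions that are easy to evaluate, whose conditions can all be met by one admissible input, and whose invariant set is comparable to this kernel.

For one constraint with constant control authority, Breeden and Panagou [2] obtain a CBF by maximizing a Taylor polynomial of the constraint function over future time. Their asteroid study imposes thousands of these CBFs together, and joint feasibility is observed in simulation but not proved. Handling several CBFs under input constraints is listed as an open problem in [3].

Several papers address parts of this problem. Exponential and high-order CBFs [4], [5] apply to any relative degree, but meet input bounds only after tuning. Backup and evading-maneuver methods [2], [6], [7] are feasible by construction, but the size of the resulting set depends on the maneuver supplied. For second-order systems, [8] proves joint feasibility when the input gradients have pairwise nonnegative inner products and otherwise adds CBFs iteratively, while [9] constructs invariant sets for position constraints with linear boundaries. Compatibility results for independent or parallel constraint directions appear in [10], [11].

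At higher order, scalar integrator chains are treated in [12], [13]. The multi-input chain with a ball of inputs and a polyhedral position constraint is posed as Problem 3 of [13], where feasibility of a particular filter is left as a conjecture. Lifted representations [14] apply to general discrete-time linear systems, but describe the invariant set implicitly. In analysis, finiteness principles for smooth selection [15] decide up to constants whether a constrained smooth curve exists. Their constants depend on the dimension, and they do not provide a feedback. We know of no earlier explicit CBF construction whose conservatism is bounded uniformly over convex sets.

This paper gives such a construction, under a vector form of the constant control authority assumption of [2]. We evaluate the look-ahead point of an exponential CBF at every time scale in a geometric sequence. Its distance from the constraint set measures the control effort demanded at that scale, and the barrier functions are discounted sums of the squared demands. Theorem 1 shows that they are jointly feasible for every convex set and every $r\ge2$. This covers the setting of [13, Problem 3], although it does not decide the conjecture about the filter proposed there. Theorem 2 compares the invariant set with the viability kernel, and Theorem 3 explains the form of the comparison. Theorem 4 treats nonconvex obstacles for $r=2$. We then apply the results to two spacecraft problems.

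## II. Preliminaries

### A. Notation

Let $\|\cdot\|$ be the Euclidean norm and $D$ the time derivative. For a closed convex set $C$, let $\Pi$ be the projection onto $C$. We use three standard facts: the map $p\mapsto p-\Pi p$ is 1-Lipschitz, it is the gradient of $\frac12\operatorname{dist}(p,C)^2$, and
$$
(p-\Pi p)\cdot(c-\Pi p)\le0\qquad\forall c\in C. \tag{1}
$$
Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$ and $s_+=\max\{0,s\}$. Write $\alpha\in\mathcal K$ if $\alpha:\mathbb R\to\mathbb R$ is strictly increasing and $\alpha(0)=0$.

### B. Model and Problem Formulation

Consider the system
$$
\dot x=f(x)+g(x)u,\qquad y=\eta(x)\in\mathbb R^d,
$$
where $x\in\mathbb R^n$, $u$ lies in a compact set $U\subset\mathbb R^m$, and $f,g,\eta$ are smooth. We assume that solutions with inputs in $U$ do not escape in finite time. Fix $r\ge2$ and suppose $L_gL_f^k\eta\equiv0$ for $k\le r-2$. Then $\xi_k=y^{(k)}$, $0\le k\le r-1$, are functions of $x$, and $\nu=y^{(r)}$ is affine in $u$.

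Let $C\subseteq\mathbb R^d$ be closed and convex with nonempty interior. It may be unbounded and may be defined by infinitely many constraints. The safe set is
$$
S=\{x:\eta(x)\in\operatorname{int}C\}.
$$

**Assumption 1.** There are $a>0$ and a locally Lipschitz map $\kappa:S\times\mathbb R^d\to\mathbb R^m$ such that $u=\kappa(x,\nu)$ produces $y^{(r)}=\nu$, and $\kappa(x,\nu)\in U$ whenever $\|\nu\|\le a$.

The basic example is the *integrator chain* $y^{(r)}=u$, $\|u\|\le a$, whose state is $x=\xi$.

**Definition 1.** Continuously differentiable functions $H_j:S\to\mathbb R$ are *jointly feasible zeroing CBFs (ZCBFs)* on
$$
S_H=\{x\in S:H_j(x)\le0\ \ \forall j\}
$$
if there is $\alpha\in\mathcal K$ such that, at each $x\in S_H$, a single $u\in U$ satisfies
$$
\dot H_j(x,u)\le\alpha(-H_j(x))\qquad\forall j. \tag{2}
$$

Call $j$ *active* at $x$ if $H_j(x)=0$. Call a set *controlled invariant* if, from each of its points, some measurable admissible input keeps the state in the set for all time. We use two standard forms of Nagumo's theorem.

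**Lemma 1** ([16], [17]). *Suppose that near each point of $S_H$ all but finitely many $H_j$ are negative, and that at each such point some direction strictly decreases all active $H_j$. If a locally Lipschitz vector field satisfies $\dot H_j\le0$ on $S_H$ for all active $j$, then its solutions starting in $S_H$ remain in $S_H$ as long as they remain in $S$.*

**Lemma 2** ([17, Ch. 3]). *A closed set $\Omega\subseteq\mathbb R^{2d}$ is controlled invariant for $\dot y=v$, $\dot v=\nu$, $\|\nu\|\le a$ if and only if, at every $(y,v)\in\Omega$, some $(v,\nu)$ with $\|\nu\|\le a$ lies in the contingent cone of $\Omega$.*

To measure conservatism, let $V_A$ be the set of initial data $\zeta=(\psi(0),\dots,\psi^{(r-1)}(0))$ of curves $\psi:[0,\infty)\to C$ whose $(r-1)$th derivative is $A$-Lipschitz. For the integrator chain, $V_a$ is the viability kernel. For a general system with $\|y^{(r)}\|\le A$ on $S\times U$, every state that can be kept safe satisfies $\xi(x)\in V_A$. By Taylor's theorem, each $\zeta\in V_A$ satisfies
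$$
\operatorname{dist}\Big(\sum_{k=0}^{r-1}\frac{t^k}{k!}\zeta_k,\ C\Big)\le\frac{At^r}{r!}\qquad\forall t\ge0. \tag{3}
$$

Condition (3) says that the polynomial CBF of [2], with authority $A$, is nonpositive for every half-space containing $C$. These CBFs need not be jointly feasible.

**Example 1.** Let $r=3$, $d=1$, $A=1$, and $\xi=(0,1,-2)$. For $C=[-c_-,c_+]$, the two polynomial CBFs have the values
$$
H'_\pm=\max_{t\ge0}\big[\pm(t-t^2)-t^3/6\big]-c_\pm .
$$
Both maxima are positive and are attained at unique times $t_\pm>0$. Choose $c_\pm$ so that $H'_\pm=0$. Then $\dot H'_\pm=\frac12t_\pm^2(1\pm\nu)$, so (2) requires both $\nu\le-1$ and $\nu\ge1$. Enlarging $U$ does not remove the conflict.

**Problem 1.** Under Assumption 1, construct jointly feasible ZCBFs such that $S_H$ contains a rescaled copy of $V_a$, with scale factors independent of $C$ and $d$.

## III. Methodologies

### A. General Case

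Define
$$
R=2^{1/r},\qquad\theta=R^{-1/2},\qquad\Lambda=3r\sum_{k=1}^r\frac1k,\qquad\sigma=\frac a{4\Lambda}.
$$
Since $r\ge2$, we have $\Lambda\ge9$ and
$$
\sum_{i\ge1}\theta^i=\frac1{2^{1/(2r)}-1}\le\frac{2r}{\ln2}\le3r\le\frac23\Lambda. \tag{4}
$$
For $j\in\mathbb Z$, let
$$
\tau_j=R^j,\qquad T_j=\tau_{j+r-1},\qquad\beta_j=\tau_j\tau_{j+1}\cdots\tau_{j+r-1}=R^{r(r-1)/2}\tau_j^r .
$$
The look-ahead point at scale $j$ is
$$
p_j=\prod_{i=0}^{r-2}(1+\tau_{j+i}D)\,y=\sum_{k=0}^{r-1}e_k\tau_j^k\xi_k, \tag{5}
$$
where $e_k$ is the $k$th elementary symmetric polynomial of $1,R,\dots,R^{r-2}$. An exponential CBF [4] would require $p_j\in C$ for one fixed $j$. Here $p_j$ may leave $C$ by a controlled amount at every $j$.

Applying one more factor exposes the input:
$$
p_j+T_j\dot p_j=z_j+\beta_j\nu. \tag{6}
$$
This defines $z_j$, which has the form (5) with different coefficients for $k\ge1$. The left side of (6) also equals $p_{j+1}+\tau_j\dot p_{j+1}$. Since $T_{j+1}=2\tau_j$ and $\beta_{j+1}=2\beta_j$, comparison with (6) at $j+1$ gives
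$$
z_j=\tfrac12(p_{j+1}+z_{j+1}). \tag{7}
$$

Now define
$$
w_j=\frac{p_j-\Pi p_j}{\beta_j},\qquad b_j=\frac{z_j-\Pi z_j}{\beta_j},\qquad W_j=\sum_{l\le j}w_l .
$$
The proposed barrier functions are
$$
H_j=E_j-\sigma^2,\qquad E_j=\sum_{l\le j}\theta^{j-l}\|w_l\|^2,\qquad j\in\mathbb Z. \tag{8}
$$
The proposed feedback is $u^*(x)=\kappa(x,\nu^*(x))$, where
$$
\nu^*=-\sum_{l\in\mathbb Z}\big[\chi_lw_l+(\chi_l-\chi_{l+1})b_l\big],\qquad
\chi_l=\operatorname{sat}\Big(11-\frac{16}a\max_{i<l}\|W_i\|\Big). \tag{9}
$$
This feedback adds the demands $w_l$, starting from the fastest scale, until their sum reaches a threshold. It then replaces all slower demands by the single vector $b_l$.

To bound $b_l$ we need an inequality for polynomials. Its proof uses the little $q$-Legendre polynomials, whose boundedness is known [18]. For completeness, we derive that bound by adapting an argument of Szegő [19, §7.2].

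**Lemma 3.** *Let $q=1/R$. If $\Phi$ is a real polynomial of degree at most $r$ with $\Phi(0)=0$ and $\Phi(q^i)\le1$ for all $i\ge0$, then $\sum_{i\ge0}\Phi(q^i)\le\Lambda$.*

*Proof.* Write $\langle\phi\rangle=\sum_{i\ge0}q^i\phi(q^i)$, and let $P_0,P_1,\dots$ be orthogonal polynomials for this positive measure. They satisfy a three-term recurrence, and their zeros are simple, lie in $(0,1)$, and interlace [19, Ch. 3]. Normalize $P=P_r$ by $P(0)=1$, denote its zeros by $s_1,\dots,s_r$, and put $\pi_i=P(q^i)$.

First we show that $|\pi_i|\le1$. Let $Q(s)=(P(s)-P(qs))/s$, so that
$$
\frac{Q(s)}{P(s)}=\sum_{k=1}^r\frac{\omega_k}{s-s_k},\qquad\omega_k=\frac{Q(s_k)}{P'(s_k)},\qquad\sum_k\omega_k=1-q^r>0.
$$
If $\deg\phi\le r-2$, then $\langle(1-qs)P\phi\rangle=0$. Shifting the summation index also gives
$$
\langle(1-qs)P(qs)\phi(s)\rangle=q^{-1}\langle(1-s)P(s)\phi(s/q)\rangle=0.
$$
Hence $s(1-qs)Q(s)$ lies in the span of $P_{r-1},P_r,P_{r+1}$. By the recurrence, its value at $s_k$ is $cP_{r-1}(s_k)$, with $c$ independent of $k$. By interlacing, the ratios $P_{r-1}(s_k)/P'(s_k)$ share one sign. So the $\omega_k$ share one sign, and they are all positive.

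Orthogonality gives $\langle P^2/(s-s_k)\rangle=0$. The terms of this series are nonnegative while $q^i\ge s_k$ and nonpositive afterwards, so each of its tails is nonpositive. Multiplying by $\omega_k$ and summing over $k$ gives, for every $N\ge0$,
$$
0\ge\sum_{i\ge N}2\pi_i(\pi_i-\pi_{i+1})\ge\sum_{i\ge N}(\pi_i^2-\pi_{i+1}^2)=\pi_N^2-1.
$$

Next, $\sum_i\pi_i\Phi(q^i)=\langle P\Phi/s\rangle=0$. Therefore
$$
\sum_i\Phi(q^i)=\sum_i(1-\pi_i)\Phi(q^i)\le\sum_i(1-\pi_i).
$$

Finally, write $P(s)=1+\sum_{k=1}^rc_ks^k$ and set
$$
B(t)=(1-t)\sum_i\pi_it^i=1+(1-t)\sum_{k=1}^r\frac{c_k}{1-q^kt}.
$$
This rational function has $B(1)=1$ and $B'(1)=\sum_i(1-\pi_i)$. It vanishes at $q,\dots,q^r$ by orthogonality, so $B(t)=\prod_k(t-q^k)/(1-q^kt)$. Thus
$$
B'(1)=\sum_{k=1}^r\frac{1+q^k}{1-q^k}=\sum_{k=1}^r\coth\frac{k\ln2}{2r}\le\sum_{k=1}^r\frac{3r}k=\Lambda,
$$
because $t\coth t$ is increasing and $\coth(\frac12\ln2)=3$. ∎

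**Lemma 4.** *If $x\in S_H$, then $\|w_j\|\le\sigma$ and $\|b_j\|\le\Lambda\sigma$ for all $j$.*

*Proof.* The first bound follows from (8). For the second, suppose $b_j\ne0$ and put $\hat n=b_j/\|b_j\|$. Since $2^{-i}z_{j+i}=O(R^{-i})$, iterating (7) gives $z_j=\sum_{i\ge0}2^{-i-1}p_{j+1+i}$. Hence
$$
\|b_j\|=\frac{\hat n\cdot(z_j-\Pi z_j)}{\beta_j}=\sum_{i\ge0}\frac{\hat n\cdot(p_{j+1+i}-\Pi z_j)}{\beta_{j+1+i}}.
$$
By (1), the $i$th term is at most $\hat n\cdot w_{j+1+i}\le\sigma$. By (5), it is a polynomial in $q^i$ of degree at most $r$ with no constant term. Apply Lemma 3 to this polynomial divided by $\sigma$. ∎

The first main result follows.

**Theorem 1.** *Let Assumption 1 hold, and let $C$ be closed and convex with nonempty interior.*

1. *Each $H_j$ in (8) is continuously differentiable on $S$, and $u^*$ is locally Lipschitz on $S$.*
2. *At every $x\in S_H$ we have $u^*(x)\in U$ and*
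$$
\dot H_j(x,u^*(x))\le-\frac2{T_j}E_j(x)\le0\qquad\forall j\in\mathbb Z. \tag{10}
$$
*Thus the $H_j$ are jointly feasible ZCBFs for every $\alpha\in\mathcal K$.*
3. *The feedback $u^*$ renders $S_H$ forward invariant. So does any locally Lipschitz controller that, on $S_H$, takes values in $U$, satisfies $\dot H_j\le0$ for all active $j$, and equals $u^*$ where $\operatorname{dist}(y,\partial C)<\varepsilon$, for some $\varepsilon>0$.*

*Proof.* First consider regularity. Near any point of $S$, the points $p_l$ and $z_l$ converge uniformly to $y\in\operatorname{int}C$ as $l\to-\infty$. So $w_l=b_l=0$ there for all sufficiently negative $l$. Each $E_j$ is therefore locally a finite sum of continuously differentiable functions.

As $l\to+\infty$, the values and Lipschitz constants of $w_l$ and $b_l$ are locally $O(R^{-l})$. The $\chi_l$ thus have a common local Lipschitz constant, and the series (9) is locally Lipschitz. This proves part 1. It also shows that $E_j\to0$ locally uniformly as $j\to\pm\infty$.

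Next, fix $x\in S_H$. For $\mu\in[\frac58a,\frac{11}{16}a]$, let $L=L(\mu)$ be the least integer with $\|W_L\|\ge\mu$. If there is none, let $L=\infty$, $W_\infty=\sum_lw_l$, and $b_\infty=0$. Define
$$
\nu_L=-(W_L+b_L).
$$
The fraction of thresholds $\mu$ with $L(\mu)\ge l$ is $\chi_l$. Hence $\nu^*$ is the average of $\nu_{L(\mu)}$ over $\mu$. Both $\|\nu\|\le a$ and (10) are convex conditions on $\nu$, so it suffices to verify them for each $\nu_L$.

By the minimality of $L$ and Lemma 4,
$$
\|\nu_L\|\le\mu+\sigma+\Lambda\sigma\le\Big(\frac{11}{16}+\frac1{36}+\frac14\Big)a<a.
$$

To verify (10), let $b$ be any vector with $z_l-\beta_lb\in C$. Then (6) and (1) give
$$
T_l\frac d{dt}\|w_l\|^2=\frac2{\beta_l}\,w_l\cdot(z_l+\beta_l\nu-p_l)\le2w_l\cdot(\nu+b)-2\|w_l\|^2. \tag{11}
$$
For $l>L$, choose $b=b_l$. For $l\le L$, choose $b=b_L+W_L-W_l$. The second choice satisfies $z_l-\beta_lb\in C$ by downward induction from $l=L$, because (7) implies
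$$
z_{l-1}-\beta_{l-1}(b+w_l)=\tfrac12\Pi p_l+\tfrac12(z_l-\beta_lb).
$$
This induction works from any finite starting index, so the case $L=\infty$ follows by taking a limit in the closed set $C$.

With $\nu=\nu_L$, let $\Delta_l$ denote the term $2w_l\cdot(\nu+b)$ in (11). These choices yield
$$
\begin{aligned}
\Delta_l&=-2w_l\cdot W_l\le\|W_{l-1}\|^2-\|W_l\|^2, && l\le L,\\
\Delta_l&\le2\sigma\big(\|W_L\|+2\Lambda\sigma\big), && l>L.
\end{aligned} \tag{12}
$$
Put $\Sigma_j=\sum_{l\le j}\theta^l\Delta_l$. Since $T_j/T_l=\theta^{2(l-j)}$, and $\theta^{l-j}\ge\theta^{j-l}$ for $l\le j$,
$$
T_j\dot E_j\le\sum_{l\le j}\theta^{l-j}\big(\Delta_l-2\|w_l\|^2\big)\le\theta^{-j}\Sigma_j-2E_j .
$$
It remains to show $\Sigma_j\le0$. If $j\le L$, summation by parts in (12) gives
$$
\Sigma_j\le-\theta^j\|W_j\|^2-\sum_{l<j}(\theta^l-\theta^{l+1})\|W_l\|^2\le-\theta^j\|W_j\|^2 .
$$
If $j>L$, write $\|W_L\|=X\Lambda\sigma$. Then $X\ge5/2$, because $\Lambda\sigma=a/4$. The preceding bound at $L$, together with (12) and (4), gives
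$$
\Sigma_j\le\theta^L(\Lambda\sigma)^2\Big[-X^2+\frac43(X+2)\Big]<0 .
$$
This proves part 2.

Finally, an active index has $E_j=\sigma^2$, so $u^*$ strictly decreases all active $H_j$. Lemma 1 therefore applies to every controller in part 3. We need only show that $y$ cannot reach $\partial C$ in finite time. If it did, the controller would equal $u^*$ from some earlier time $t_0$ onward.

Choose $l$ so negative that, at time $t_0$, we have $E_l=0$ and all the points
$$
y_k=\prod_{i=0}^{k-1}(1+\tau_{l+i}D)\,y,\qquad0\le k\le r-1,
$$
lie in $C$. By (10), $E_l$ stays zero, so $y_{r-1}=p_l$ stays in $C$. Since $\tau_{l+k}\dot y_k=y_{k+1}-y_k$, each $y_k(t)$ with $k\le r-2$ is a weighted average of $y_k(t_0)$ and past values of $y_{k+1}$. Downward induction keeps every $y_k$ in $C$. For $k=0$, the weight on $y(t_0)$ is $e^{-(t-t_0)/\tau_l}$, so
$$
\operatorname{dist}(y(t),\partial C)\ge e^{-(t-t_0)/\tau_l}\operatorname{dist}(y(t_0),\partial C)>0 .
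$$
This contradiction proves part 3. ∎

The proof uses $\kappa(x,\nu)\in U$ only at points of $S_H$, so Assumption 1 need only guarantee admissibility there.

### B. Size of the Invariant Set

For $A>0$, define
$$
\lambda=R^{(r-1)/2}\Big(\frac{r!\,\sigma}{A\sqrt{3r+1}}\Big)^{1/r},\qquad
\gamma_k=\frac{\lambda^k}{k!\,e_k},\qquad
\Gamma\zeta=(\gamma_0\zeta_0,\dots,\gamma_{r-1}\zeta_{r-1}).
$$
The factors $\gamma_k$ depend only on $r$ and $a/A$. Since $\gamma_0=1$, the map $\Gamma$ leaves the position unchanged. The second main result completes the solution of Problem 1.

**Theorem 2.** *Under the hypotheses of Theorem 1, every $x\in S$ with $\xi(x)\in\Gamma V_A$ belongs to $S_H$. Moreover,*
$$
\gamma_k\ge\Big(\frac16\Big(\frac aA\Big)^{1/r}\Big)^k .
$$
*In particular, for the integrator chain and $A=a$,*
$$
S\cap\Gamma V_a\ \subseteq\ S_H\ \subseteq\ V_a,\qquad\gamma_k\ge6^{-k}. \tag{13}
$$

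*Proof.* Let $\xi(x)=\Gamma\zeta$ with $\zeta\in V_A$. By (5), $p_j=\sum_k(\lambda\tau_j)^k\zeta_k/k!$. Applying (3) at $t=\lambda\tau_j$ gives
$$
\|w_j\|\le\frac{A\lambda^r\tau_j^r}{r!\,\beta_j}=\frac\sigma{\sqrt{3r+1}} .
$$
By (4), $E_j\le\sigma^2$ for all $j$, so $x\in S_H$. The inclusion $S_H\subseteq V_a$ follows from Theorem 1.

Expanding $e_1^k$ shows that $k!\,e_k\le e_1^k$, so $\gamma_k\ge\gamma_1^k$. It therefore suffices to prove $\gamma_1\ge1/6$ when $A=a$. In that case
$$
\gamma_1=\frac{R^{(r-1)/2}}{e_1}\Big(\frac{r!}{4\Lambda\sqrt{3r+1}}\Big)^{1/r},\qquad e_1=\frac{R^{r-1}-1}{R-1}.
$$
For $r=2,3,4$, we have $4\Lambda=36,\ 66,\ 100$, and $\gamma_1$ exceeds $0.172,\ 0.170,\ 0.182$, respectively.

Now let $r\ge5$. From $R-1\ge\ln R$ and $\sinh t\le1.021\,t$ on $[0,\frac12\ln2]$, we obtain $e_1R^{-(r-1)/2}\le1.021(r-1)$. Stirling's bound and $(r/(r-1))^r\ge\mathrm e$ give $r!\ge\mathrm e\sqrt{2\pi r}\,((r-1)/\mathrm e)^r$. Since $3r+1\le3.2r$,
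$$
(6\gamma_1)^r\ge\frac{\mathrm e\sqrt{2\pi}}{4\sqrt{3.2}\,\Lambda}\Big(\frac6{1.021\,\mathrm e}\Big)^r\ge\frac{2.16^r}{1.1\,\Lambda}.
$$
At $r=5$, the numerator exceeds $47$ and the denominator is below $38$. When $r$ increases by one, $\Lambda$ at most doubles. The ratio therefore exceeds one for all $r\ge5$. ∎

For the integrator chain, (13) has a direct interpretation. Fix an interior position, an order $k$, and a direction. The largest $k$th derivative in that direction allowed by $S_H$ is at least $6^{-k}$ times the largest from which any controller can recover. This holds arbitrarily near the boundary and in arbitrarily sharp corners.

**Remark 1.** An evading maneuver chosen independently of $C$ admits no such guarantee. Let $r=d=2$, $y=0$, and $\dot y=(1,0)$. This state lies in $V_{1/2}$ for each of the half-planes $\{\varepsilon y_1\pm y_2\le\varepsilon^2\}$. A single trajectory contained in both has $y_1\le\varepsilon$, and so needs authority at least $1/(2\varepsilon)$.

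**Remark 2.** Few scales matter at any one state. Let $M=\max_{k\ge1}\|\xi_k\|$ and $\delta=\operatorname{dist}(y,\partial C)$. Fast scales with $\|p_l-y\|\le\delta$ have $w_l=0$. Slow scales with $\|p_l-y\|\le\beta_l\sigma/\sqrt{3r+1}$ cannot create a first violation, by (4) and the recursion $E_l=\theta E_{l-1}+\|w_l\|^2$. For fixed $r$, membership in $S_H$ is therefore decided with $O(\log(2+M/\delta+M/a))$ projections, in any dimension.

For $r=2$, the map $\Gamma$ is a uniform slowing of time. For $r\ge3$, one might likewise ask for factors of the form $c^k$, which map $V_a$ onto $V_{c^ra}$. The next result shows that no $c>0$ is compatible with a logarithmic number of projections.

**Theorem 3.** *Let $r\ge3$, $d=2$, and $0<\varepsilon\le a$. Consider a deterministic test that accesses $C$ only through projections, accepts every state of $V_\varepsilon$ with interior position, and rejects every state outside $V_a$. For each $M\ge2$, there is an instance with $\operatorname{dist}(y,\partial C)=1$ and $\max_{k\ge1}\|\xi_k\|=2M$ on which the test uses at least $\sqrt{M/(4+22a)}-1$ projections.*

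*Proof.* Let $C_0=\{y:y_2\ge y_1^2/M-1\}$, and let $\xi$ be the initial data of $\psi(t)=(Mt,Mt^2)$. This curve lies in $C_0$ and has $\psi^{(r)}=0$, so the test accepts. Suppose it does so after $N$ projections.

There is an open interval $I\subset[1,2]$ of length $1/(N+1)$ such that no returned point has $y_1/M\in I$. Form $C_1$ by cutting $C_0$ along the chord of its boundary over $y_1/M\in I$. The set $C_1$ contains every returned point and has the origin in its interior. All $N$ projections are thus the same for $C_1$, and the test accepts again. Hence (3) holds for $C_1$ with $A=a$.

At the midpoint $t$ of $I$, the chord lies at height $M/(4(N+1)^2)-1$ above $\psi(t)$, and its slope is at most $4$. Therefore
$$
\frac1{\sqrt{17}}\Big(\frac M{4(N+1)^2}-1\Big)\le\frac{2^ra}{r!}\le\frac43a,
$$
which gives $(N+1)^2\ge M/(4+22a)$. ∎

### C. Special Case of Relative Degree Two

The conflict in Example 1 does not occur for $r=2$, and in this case convexity can be dropped. Let $Y\subseteq\mathbb R^d$ be closed and convex. Remove from it any family of open balls with centers $o_i$ and radii $\rho_i$, and call the remaining free set $F$. Every closed subset of $\mathbb R^d$ arises this way. For $y\in F$, define
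$$
C(y)=\{z\in Y:\|z-o_i\|^2-\rho_i^2\ge\|z-y\|^2\ \ \forall i\}. \tag{14}
$$
These inequalities are affine in $z$, so $C(y)$ is closed and convex, and $y\in C(y)\subseteq F$. This is the control barrier corridor of Arslan and Atanasov [20] for the squared distance. They show that a goal stays in the corridor of a first-order system moving toward it, and the same geometric fact is used below.

For a design authority $a'>0$, define
$$
H'_C(y,v)=\max_{t\ge0}\Big[\operatorname{dist}(y+tv,C)-\frac{a't^2}2\Big],\qquad
\Omega=\{(y,v):y\in F,\ H'_{C(y)}(y,v)\le0\}.
$$
The condition $H'_C\le0$ imposes the CBF $h+(\dot h)_+^2/(2a')$ of [2] for every half-space containing $C$, where $h$ is the signed distance to that half-space. A square-root margin for CBFs whose input gradients have nonnegative inner products appears in [8]. We show that this sign condition holds automatically for the active half-spaces, and that invariance persists as the corridor moves.

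**Theorem 4.** *If $a\ge\sqrt d\,a'$, then $\Omega$ is controlled invariant for $\ddot y=\nu$, $\|\nu\|\le a$, for every $Y$ and every family of balls. This statement fails if $\sqrt d$ is replaced by a smaller constant, even when there are no balls.*

*Proof.* First, fix a nonempty closed convex $C$ and $\varepsilon>0$. Consider a point with $H'_C=\varepsilon$. At each maximizer $t$, the distance from $y+tv$ to $C$ is $\delta_t=\varepsilon+a't^2/2>0$, so the distance function has a unit gradient $\hat n_t$ there. By Danskin's theorem, the derivative of $H'_C$ along $(v,\nu)$ is the maximum of $\hat n_t\cdot(v+t\nu)$ over the maximizers. If $t=0$ is a maximizer, then $\hat n_0\cdot v\le0$. If $t>0$ is one, then $\hat n_t\cdot v=a't$. It therefore suffices to achieve $\hat n_t\cdot\nu\le-a'$ at all positive maximizers. If there are none, take $\nu=0$.

For maximizers $0<s\le t$, apply (1) to the projections $y+sv-\delta_s\hat n_s$ and $y+tv-\delta_t\hat n_t$. This gives
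$$
\delta_t\,\hat n_s\cdot\hat n_t\ge\delta_s+a's(t-s)>0 .
$$
Let $\bar n$ be the point of least norm in the convex hull of the closure of these normals. Every convex combination of them satisfies $\|\sum c_i\hat n_i\|^2\ge\sum c_i^2$, so $\bar n\ne0$. Then $\bar n$ lies in a supporting hyperplane of the hull. By Carathéodory's theorem, it is a combination of at most $d$ normals, so $\|\bar n\|^2\ge1/d$. The input $\nu=-a'\bar n/\|\bar n\|^2$ satisfies $\hat n_t\cdot\nu\le-a'$ and $\|\nu\|\le\sqrt d\,a'$.

The function $H'_C$ is convex and vanishes at rest states in $C$. A nonpositive directional derivative therefore places $(v,\nu)$ in the contingent cone of $\{H'_C\le\varepsilon\}$. By Lemma 2, this set is controlled invariant. Letting $\varepsilon\to0$ and applying the Arzelà–Ascoli theorem to trajectories shows the same for $\{H'_C\le0\}$.

Next, let $(y,v)\in\Omega$ and $C=C(y)$. Take a trajectory from $(y,v)$ that stays in the closed convex set $\{H'_C\le0\}$, and average it with weight $\tau^{-1}e^{-t/\tau}dt$. The average $(y_\tau,v_\tau)$ lies in the same set. Integration by parts gives
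$$
y_\tau=y+\tau v_\tau,\qquad v_\tau=v+\tau\nu_\tau,\qquad\|\nu_\tau\|\le a. \tag{15}
$$
For $t\ge0$, let $z=\Pi(y_\tau+tv_\tau)$. Since $y_\tau\in C$, (1) gives $v_\tau\cdot(z-y_\tau)\ge0$. By (15), $\|z-y_\tau\|\le\|z-y\|$, and so $z\in C(y_\tau)$ by (14). It follows that $(y_\tau,v_\tau)\in\Omega$.

Letting $\tau\to0$ along a subsequence in (15) gives an admissible contingent direction. The set $\Omega$ is closed, because $F$ and the graph of $C(\cdot)$ are closed. Lemma 2 now shows that $\Omega$ is controlled invariant.

Finally, we prove sharpness. Take $a'=1$, no balls, and $Y=(-\infty,0]^d$. For large $N$, put $t_k=N^k$, $y_k=-\vartheta_kt_k^2/2$, and $v_k=\vartheta_kt_k$, with $\vartheta_k\ge0$. Then
$$
\frac{\operatorname{dist}(y+tv,Y)^2}{(t^2/2)^2}=\sum_{k=1}^d\vartheta_k^2\,\varphi(t/t_k)^2,\qquad\varphi(s)=\frac{(2s-1)_+}{s^2}.
$$
The function $\varphi$ vanishes for $s\le1/2$, is at most $2/s$, and has its unique maximum at $\varphi(1)=1$. Choose $\vartheta_1,\dots,\vartheta_d$ successively, each as large as possible subject to the partial sum being at most $1$ for all $t$. Then $(y,v)\in\Omega$.

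For $t\ge t_k/2$, the terms before the $k$th total $O(N^{-2})$. For $t\le t_{k+1}/2$, the terms after it vanish. Hence, as $N\to\infty$, we have $\vartheta_k\to1$, and the full sum equals $1$ at some time $t_k'$ with $t_k'/t_k\to1$. The normal $\hat n_k$ at that time tends to the $k$th coordinate vector.

Along any trajectory that stays in $\Omega$,
$$
\hat n_k\cdot\big(y(\tau)+(t_k'-\tau)v(\tau)\big)\le\tfrac12(t_k'-\tau)^2
$$
for small $\tau\ge0$, with equality at $\tau=0$. The mean input $\bar\nu$ over $[0,\tau]$ therefore satisfies $\hat n_k\cdot\bar\nu\le-1+O(\tau)$ for every $k$. Letting $\tau\to0$ and then $N\to\infty$ forces $a\ge\sqrt d$. ∎

When there are no balls and $a'=a/\sqrt d$, inequality (3) gives $V_{a'}\subseteq\Omega\subseteq V_a$. The loss in speed is then at most a factor $d^{1/4}$, which improves on Theorem 2 in low dimensions. For nonconvex $F$, Theorem 4 makes no comparison with the viability kernel.

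## IV. Case Study for Spacecraft Operations

This section specializes the results to two variants of the spacecraft model in [2]. The conclusions are analytical, and no simulations are reported.

### A. Case 1: Convex Corridor with Rate-Limited Thrust

Suppose gravity is negligible and the input is the rate of change of thrust acceleration, so that $\dddot y=u$ with $\|u\|\le a$. Let $C$ be any convex approach region with nonempty interior, such as a narrow docking cone. The construction of Section III-A becomes
$$
p_j=y+(1+2^{1/3})\,2^{j/3}\,\dot y+2^{(2j+1)/3}\,\ddot y,\qquad\beta_j=2^{j+1},\qquad\sigma=a/66 .
$$
By Theorem 1, the conditions (2) are feasible everywhere on $S_H$. By Theorem 2, if $(y,\dot y,\ddot y)$ is recoverable and $y$ is interior, then $(y,\gamma_1\dot y,\gamma_2\ddot y)\in S_H$, where $\gamma_1\approx0.171$ and $\gamma_2\approx0.059$. Neither number depends on the opening angle of the cone.

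### B. Case 2: Asteroid Point Cloud

Let $\ddot y=f_\mu(y)+u$ with $\|u\|_\infty\le u_{\max}$. The spacecraft must remain at least a distance $\rho$ from every point $o_i$ of a shape model. Suppose $\|f_\mu\|_\infty\le\bar f<u_{\max}$ on the free set. Then $u=\nu-f_\mu(y)$ is admissible whenever $\|\nu\|\le a=u_{\max}-\bar f$.

With $\ell_i=\|y-o_i\|$, the $i$th plane in (14) lies at distance $(\ell_i^2-\rho^2)/(2\ell_i)$ from the spacecraft. This is at least half the true clearance $\ell_i-\rho$. Theorem 4 therefore makes three changes to the point-cloud barriers of [2]:

1. Each clearance is replaced by this shorter distance.
2. The design authority is $a'=a/\sqrt3$.
3. The barrier is imposed for all half-spaces containing the corridor, including those that support it at edges and vertices.

The resulting set is controlled invariant for any number and arrangement of points.

## V. Conclusions

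Under constant control authority over the $r$th derivative of an output, we have constructed jointly feasible ZCBFs for every convex output constraint with nonempty interior. For integrator chains, their invariant set lies between the viability kernel and a fixed rescaling of it, with one constant for all dimensions, sets, and relative degrees. For relative degree two, stopping-distance barriers give a controlled invariant set among arbitrary obstacles, with a sharp authority margin of $\sqrt d$.

The constant $6$ has not been optimized. Future work includes separate bounds on intermediate derivatives, disturbances, and nonconvex constraints of relative degree three or more.
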